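# Coppice: Tight Bounds for Differentially Private Heavy Hitter Detection in Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Private pruning of a decision tree requires finding the nodes whose counts exceed a threshold. For trees of height $h$, the error of Lumberjack grows roughly as $\sqrt{\log h}$, and that of the more recent BetweenCut as $\log\log h$. We introduce Coppice, an $(\varepsilon,\delta)$-differentially private algorithm whose error on one tree is

$$O\Big(\max\{1,\ \log^*h-\log^*(1/\delta)\}\cdot\frac{\log(1/\delta)}{\varepsilon}\Big)$$

whenever $\log^*h\le\ln(2/\delta)$. The bound holds with probability one, for all nodes at once, and is independent of the dataset size $n$. For deep trees and small $\delta$ it is optimal up to a constant factor. For a forest of $k$ trees, the algorithm runs in time $O(knh)$ and its error is within a factor $O((\log^*h)^2)$ of a lower bound that we prove. The same algorithm gives the optimal sample complexity of the private interior point problem in this range of $\delta$.

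## 1 Introduction

Random forests can be trained under differential privacy (DP) by growing deep random trees and then removing the branches that hold little data. This is the approach of Lumberjack (Lebeda et al., 2026). Its central step is heavy hitter detection: every node with count at least $\tau+\alpha$ must be kept, and every node with count at most $\tau-\alpha$ must be discarded. Empty nodes are discarded only if $\tau\ge\alpha$, so the error $\alpha$ limits how finely the trees can partition the data.

The main theorem of Lebeda et al. achieves an error proportional to about $\sqrt{\log h}$ through overlapping binary searches. They also prove a lower bound of $\Omega(\min\{h,\log(1/\delta)\}/\varepsilon)$ and ask for the gap to be closed. Bao et al. (2026) have since lowered the error on one tree to $O(\varepsilon^{-1}\log(1/\delta)(\log(1/\delta)+\log\log h))$. This is the best dependence on $h$ that we know of, and it leaves a gap in both $h$ and $\delta$.

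**Contributions.** We close this gap whenever $\log^*h\le\ln(2/\delta)$. Write $\Lambda=\ln(2/\delta)$, and let $L\le\log^*h$ be the number of logarithms needed to bring $h$ down to $\Lambda$.

- For one tree, Coppice has error $O(L(\Lambda+L)/\varepsilon)$ (Theorem 5 and Corollary 6). When $L\le\Lambda$, this matches the lower bound $\Omega(L\Lambda/\varepsilon)$ of Theorem 8.
- For $k$ trees, the error is $O\big((\log^*h)^2(\sqrt{k\Lambda}+\Lambda\log(2k))/\varepsilon\big)$. No guarantee that is uniform in $\tau$ can have a better dependence on $k$, $\varepsilon$ and $\delta$ (Theorem 9).
- For the interior point problem on a domain of size $h$, we show that $O(L\Lambda/\varepsilon)$ points suffice when $L\le\Lambda$ (Corollary 11). The bound of Cohen et al. (2023) is quadratic in $\Lambda$.

The algorithm first finds the nodes that have *two* heavy children. A record influences at most one of these tests, whatever the height. In each remaining subtree the heavy nodes form a single path, and locating the end of that path is an interior point problem. The standard recursion for this problem makes private decisions at every level. We instead use it to compute a deterministic score with sensitivity one and small support, and then make one private selection. A record therefore influences only two random choices per tree.

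## 2 Preliminaries

**Problem setup.** We are given $k$ public, finite, rooted trees of arbitrary arity. Each has height at most $h$, so depths range over $0,\dots,h-1$. A dataset $D$ is a finite multiset of records, and a public rule sends each record to one leaf of each tree. The count $c(v)$ is the number of records sent to the subtree of $v$. A node is considered its own ancestor.

A set of marked nodes is *$\alpha$-accurate* for a threshold $\tau$ if it contains every node with $c(v)\ge\tau+\alpha$ and no node with $c(v)\le\tau-\alpha$. We assume $\tau\ge\alpha$, since otherwise marking everything is accurate.

**Differential privacy.** Two datasets are neighbors if one is the other with a record added. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$ (Dwork and Roth, 2014). Throughout, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/2$.

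**Interior points.** Let $[H]=\{0,\dots,H-1\}$. An *interior point* of a nonempty multiset $E$ over $[H]$ is an integer $y$ with $\min E\le y\le\max E$. Two multisets are *close* if each arises from a common multiset by inserting at most one element. This covers insertion, deletion and replacement.

**Notation.** We write $x_+=\max\{x,0\}$ and $\log x=\max\{1,\log_2x\}$. The $r$-fold iterate is $\log^{(r)}$, with $\log^{(0)}x=x$, and $\log^*x$ is the least $r\ge1$ with $\log^{(r)}x=1$. We set

$$\Lambda=\ln(2/\delta),\qquad L=\min\{r\ge1:\log^{(r)}h\le\Lambda\},\qquad \kappa_m=\min\{m,\sqrt{m\Lambda}\}.$$

Thus $L=\Theta(\max\{1,\log^*h-\log^*(1/\delta)\})$. When an integer $t\ge1$ is fixed, $\langle x\rangle=\min\{t,x_+\}$ denotes clipping to $[0,t]$.

## 3 Related Work

**Private heavy hitters in trees.** Ghazi et al. (2023) and Biswas et al. (2024) use bottom-up threshold tests, and their error bounds contain a $\log h$ term. Lumberjack reduces the number of tests per record to $O(\log h)$. BetweenCut (Bao et al., 2026) keeps this binary search, but stops at a near-threshold answer and uses that stopping rule to limit the privacy cost. These last two are the closest earlier results. The doubling argument in our Lemma 4 is the one behind heavy path decompositions (Sleator and Tarjan, 1983).

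**Private interior points.** Bun et al. (2015) proved that $\Omega(\log^*h)$ points are needed on a domain of size $h$. Kaplan et al. (2020) and Cohen et al. (2023) obtained upper bounds of $\tilde O((\log^*h)^{1.5})$ and $\tilde O(\log^*h)$.

Lemma 3 takes its combinatorial recursion from their TreeLog algorithm. That recursion either finds a balanced node, or records the depths at which points leave a heavy path and drops the deepest points. An interior depth then yields a few candidate leaves. Our addition is to express the whole recursion as one sparse score of sensitivity one. Yan (2025) selects a depth in a tree by a private median and then selects a node, in order to learn classes of VC dimension one. That task asks for a single path, whereas ours asks for all heavy paths.

**Selection and bounded noise.** Our selection procedure is a variant of the exponential mechanism (McSherry and Talwar, 2007). It considers only candidates of positive score, as in the choosing mechanism of Beimel et al. (2013). Its weights decay faster than exponentially, an idea we take from the bounded-noise mechanism of Dagan and Kur (2022). We analyze it through moments of the privacy loss (Abadi et al., 2016).

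**Lower bounds.** Theorem 8 combines the construction of Bun et al. (2015) with group privacy. We claim no novelty for the underlying interior point bound; see also Vadhan (2017). Steinke and Ullman (2016) proved a $\sqrt{k\Lambda}/\varepsilon$ lower bound for $k$ counting queries. Dagan and Kur (2022) showed that independent bounded noise with a unimodal density cannot attain it for all $\delta$. Theorem 9 exhibits both obstacles for heavy hitters, without assuming independent noise.

## 4 A Private Heavy Hitters Algorithm with Iterated-Logarithmic Error

### 4.1 Detection through Branching Nodes and Sparse Scores

**Overview of the approach.** Coppice accesses the data only through a selection procedure. Phase I uses it to test the second-largest child count of each node. Phase II uses it once in each remaining subtree, to choose where the heavy path ends. We state four lemmas, proved in Appendix A, and then assemble them.

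**Building blocks.** Given parameters $N$ and $t$, call a score $q:\mathcal Y\to\{0,\dots,t\}$ on a finite set *admissible* if $\max q=t$ and at most $N$ candidates have positive score.

**Lemma 1 (Selection).** *For every $N\ge2$ and integer $m\ge1$, there are a positive integer*

$$t=O\Big(\frac{\kappa_m\log N+\Lambda\log(2m)}{\varepsilon}\Big)$$

*and a randomized procedure $\mathrm{Select}$ with the following properties.*

*(a) On an admissible score, $\mathrm{Select}$ always returns a candidate of positive score.*

*(b) Consider an algorithm that makes a bounded number of calls to $\mathrm{Select}$, where earlier answers determine the next candidate set and the next rule $D\mapsto q_D$. Suppose that for every ordered pair of neighbors $(D,D')$, along every transcript that is possible under $D$:*

- *in each call, $q_D$ and $q_{D'}$ are admissible and $\|q_D-q_{D'}\|_\infty\le1$;*
- *$q_D\ne q_{D'}$ in at most $m$ calls.*

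*Then the transcript is $(\varepsilon,\delta)$-DP.*

Next consider a rooted tree with a multiset $D$ of leaves. Let $b(v)$ be the second-largest count among the children of $v$, or $0$ if $v$ has fewer than two children. Put $B(D)=\max_v b(v)$. Let $M_\ell$ be the largest count at depth $\ell$, or $0$ if there is no node at that depth. The sequence $M_\ell$ is nonincreasing. Each of $c(v)$, $b(v)$, $B$ and $M_\ell$ changes by at most one between close multisets.

For $1\le i\le|D|$, let $e_i$ be the largest depth of a node with count at least $i$. Then $e_1\ge e_2\ge\cdots$, and

$$e_i\ge\ell\iff M_\ell\ge i.\tag{1}$$

For an integer $s\ge0$, the *profile* $\Pi_s(D)$ is the multiset $\{e_i:s<i\le|D|\}$. Profiles are stable when no node has two large children.

**Lemma 2 (Profiles).**

*(a) If $B(D)\le s$, the nodes with count greater than $s$ form a path from the root, possibly empty.*

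*(b) If $D'$ is $D$ with one element added and $B(D')\le s$, then $\Pi_s(D')$ is $\Pi_s(D)$ with at most one element added.*

*(c) If $D,D'$ are close and $B(D),B(D')\le s$, then $\Pi_s(D),\Pi_s(D')$ are close.*

The next lemma is the source of the iterated logarithm.

**Lemma 3 (Sparse scores).** *Fix an integer $t\ge1$. For all integers $j\ge0$ and $H\ge1$, there is a deterministic score $S_j^H(E,y)\in\{0,\dots,t\}$, defined for multisets $E$ over $[H]$ and $y\in[H]$, such that:*

*(a) If $E,E'$ are close, then $|S_j^H(E,y)-S_j^H(E',y)|\le1$ for all $y$.*

*(b) If $|E|\le Kt$, then at most $3^j(\log^{(j)}H+4+2K)$ points have positive score.*

*(c) If $|E|>4jt$, then some interior point of $E$ has score $t$.*

Finally, the cost of Phase I does not depend on the height.

**Lemma 4 (Branching nodes).** *Let $a\ge2t$, and let $D'$ be $D$ with one record added. In each tree, at most one node $v$ satisfies both $b_{D'}(v)\ne b_D(v)$ and $a\le b_D(v)<a+2t$.*

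**Algorithm and analysis.** Fix an integer $r\ge1$. Take $t$ and $\mathrm{Select}$ from Lemma 1 with

$$m=2k,\qquad N=3^r\big(\log^{(r-1)}h+8r\big).$$

Note that $N$ does not depend on $t$. Set

$$\alpha=(2r+3)t,\qquad a=\lfloor\tau-\alpha\rfloor+2t,\qquad s=a+3t,\qquad w=4rt.$$

> **Algorithm 1: Coppice** (run on each tree)
>
> *Phase I: branching nodes*
>
> 1. For each node $v$, call $\mathrm{Select}$ on $\{\top,\bot\}$ with
> $$q(\top)=\langle b(v)-a\rangle,\qquad q(\bot)=\langle a+2t-b(v)\rangle.$$
> If the answer is $\top$, mark all ancestors of $v$.
> 2. The unmarked nodes now form disjoint maximal subtrees. Call these the *residual subtrees*.
>
> *Phase II: one path per residual subtree*
>
> For each residual subtree, with root $u$, perform Steps 3–5. Depths, $M_\ell$ and $\Pi_s$ are computed within that subtree.
>
> 3. Let $E_u$ consist of the $w$ largest elements of $\Pi_s$, or all of them if there are fewer.
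> 4. Set $q(\bot)=\langle s+w+t-c(u)\rangle$. For each node $v$ of the subtree, at depth $\ell$, set
> $$q(v)=\big\langle\min\{S_{r-1}^h(E_u,\ell),\ \ c(v)-(s-t),\ \ s+w+t-M_{\ell+1}\}\big\rangle.$$
> 5. Call $\mathrm{Select}$ on $q$. If it returns a node, mark all ancestors of that node.

**Theorem 5 (Main theorem).** *Let $k,h,r\ge1$. On $k$ trees of height at most $h$, and for every $\tau\ge\alpha$, Algorithm 1 is $(\varepsilon,\delta)$-DP. With probability one, its output is closed under taking ancestors and is $\alpha$-accurate, where*

$$\alpha=O\Big(\frac r\varepsilon\Big(\Lambda\log(2k)+\kappa_k\big(r+\log^{(r)}h\big)\Big)\Big).$$

*The hidden constant is absolute. For $r\le\log^*h$, the algorithm takes time and space $O(knh)$, after $O(\alpha)$ steps of data-independent preprocessing.*

*Proof.* The bound on $\alpha$ follows from Lemma 1, since $\log N=O(r+\log^{(r)}h)$ and $\kappa_{2k}\le2\kappa_k$. The output is closed under ancestors by construction. Appendix C gives the running time.

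*Admissibility.* Fix neighbors $D,D'$ and a transcript possible under $D$. The two Phase I scores sum to $2t$ before clipping, so one of them equals $t$. Hence Phase I scores are always admissible.

Every node of a residual subtree received the answer $\bot$, so it has $b_D(v)<a+2t$. Within a residual subtree we therefore have

$$B\le a+2t=s-t\quad\text{under both }D\text{ and }D'.\tag{2}$$

Consider its Phase II score under either dataset. By (2) and Lemma 2(a), each depth has at most one node with $c(v)>s-t$. Since $|E_u|\le4rt$, Lemma 3(b) bounds the number of candidates with positive score by

$$1+3^{r-1}\big(\log^{(r-1)}h+4+8r\big)\le N.$$

If $c(u)\le s+w$, then $q(\bot)=t$. Otherwise $E_u=\{e_{s+1},\dots,e_{s+w}\}$ has $w>4(r-1)t$ elements. Lemma 3(c) gives a depth $\ell$ with $S_{r-1}^h(E_u,\ell)=t$ and $e_{s+w}\le\ell\le e_{s+1}$. By (1), $M_\ell>s$ and $M_{\ell+1}<s+w$. A node of largest count at depth $\ell$ therefore has score $t$.

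*Privacy.* Phase I scores change by at most one between $D$ and $D'$. They change only if $b(v)$ changes and its value on the smaller dataset lies in $[a,a+2t)$. By Lemma 4, this happens at most once per tree.

A Phase II score depends only on the counts in its own subtree. Residual subtrees are disjoint, so at most one such score per tree changes. In that subtree, (2) and Lemma 2(b) show that the two profiles differ by at most one insertion. Their $w$ largest elements thus form close multisets. By Lemma 3(a), every term in Step 4 changes by at most one, and minima and clipping preserve this bound.

At most $2k$ calls differ in total, so Lemma 1(b) applies. The marked set is a function of the transcript.

*Accuracy.* By Lemma 1(a), every marked node has a descendant of count greater than $a$. Since $a>\tau-\alpha$, no node of count at most $\tau-\alpha$ is marked.

For the other direction, note that

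$$s+w+t=\lfloor\tau-\alpha\rfloor+(4r+6)t\le\tau+\alpha.$$

Let $z$ be a node with $c(z)\ge s+w+t$ that is not marked in Phase I. In its residual subtree $q(\bot)=0$, so Phase II selects a node $v$, at some depth $\ell$. As $q(v)>0$, we have $M_{\ell+1}<s+w+t$, so $z$ has depth at most $\ell$. Both $z$ and $v$ have count greater than $s-t$, so they lie on one path by (2) and Lemma 2(a). Hence $z$ is an ancestor of $v$ and is marked. ∎

Taking $r$ constant, $r=L$, or $r=\log^*h$ gives simpler expressions.

**Corollary 6.** *Algorithm 1 achieves each of the following errors with probability one.*

*(a) For one tree and any fixed $r$: $O_r\big((\Lambda+\log^{(r)}h)/\varepsilon\big)$.*

*(b) For one tree: $O\big(L(\Lambda+L)/\varepsilon\big)$.*

*(c) For $k$ trees: $O\big(((\log^*h)\,\Lambda\log(2k)+(\log^*h)^2\sqrt{k\Lambda})/\varepsilon\big)$.*

**Comparison with prior work.** Table 1 lists the guarantees that hold with probability one. Already with $r=2$, Theorem 5 is at least as strong as each earlier entry, up to a constant factor. With this choice it removes the leading factor $\min\{\log h,\Lambda\}$ from the bound of BetweenCut. Larger $r$ then reduces the $\log\log h$ term.

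| Algorithm | Trees | $\varepsilon\alpha$, up to constants |
|---|---|---|
| Lumberjack | 1 | $\sqrt{\log h\cdot\Lambda(\Lambda+\log\log h)}$ |
| BetweenCut | 1 | $\min\{\log h,\Lambda\}\,(\Lambda+\log\log h)$ |
| Coppice, $r=2$ | 1 | $\Lambda+\log\log h$ |
| Coppice, $r=L\le\Lambda$ | 1 | $L\Lambda$ |
| Lumberjack | $k$ | $\sqrt{k\log h\cdot\Lambda(\Lambda+\log(k\log h))}$ |
| Coppice, $r=\log^*h$ | $k$ | $(\log^*h)\,\Lambda\log(2k)+(\log^*h)^2\sqrt{k\Lambda}$ |

*Table 1: Error bounds that hold simultaneously for all nodes with probability one.*

Lumberjack also has a bound that fails with probability $\beta$, in which $\log(kn\log h/\beta)$ replaces the last factor under the root. In the usual regime $1/\delta\le\mathrm{poly}(n/\beta)$, that bound is of at least the order shown in the table.

### 4.2 Lower Bounds for Deep Trees and Forests

Phase II reduces heavy hitters to interior points. There is also a reduction in the opposite direction.

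**Lemma 7.** *Suppose that, for some $\tau\ge\alpha$, an $(\varepsilon,\delta)$-DP mechanism on the complete binary tree of height $h$ is $\alpha$-accurate with probability at least $p$ on every dataset. Then some $(\varepsilon,\delta)$-DP algorithm finds an interior point of any multiset $E$ over $[h]$ with $|E|\ge2\alpha+1$, with probability at least $p$.*

*Proof.* Fix a root-to-leaf path $v_0,\dots,v_{h-1}$. Send each $e\in E$ to a fixed leaf whose deepest ancestor on this path is $v_e$, and add $\lfloor\tau-\alpha\rfloor$ dummy records at $v_{h-1}$. This map preserves neighbors. Run the mechanism and return the largest $\ell$ with $v_\ell$ marked, or $0$ if there is none. The node $v_{\min E}$ has count at least $\tau+\alpha$, while $v_\ell$ has count at most $\tau-\alpha$ for $\ell>\max E$. An accurate output therefore gives an interior point. ∎

In the next three statements, $C$ and $\delta_0>0$ are absolute constants. We assume that

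$$\delta\le\min\{\varepsilon^2,\delta_0\},\qquad h\ge C\log(k/\delta),\qquad\tau\ge\alpha>0.$$

The trees are complete binary trees of height $h$, and a record is any $k$-tuple of leaves, one per tree. The mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP and is $\alpha$-accurate with probability at least $1/2$ on every dataset. The proofs of the two theorems are in Appendix B.

**Theorem 8.** *If $k=1$, then $\alpha=\Omega\big(\min\{L,\delta^{-1/4}\}\,\Lambda/\varepsilon\big)$.*

**Theorem 9.** *Suppose that $\mathcal M$ depends on the data only through the node counts, or that $\tau-\alpha$ is sufficiently large in terms of $k,\varepsilon,\delta$. Then*

$$\alpha=\Omega\Big(\frac{\sqrt{k\Lambda}+\Lambda\log(2k)}{\varepsilon}\Big).$$

All algorithms in Table 1 use only node counts. The second alternative covers arbitrary mechanisms whose error bound is independent of $\tau$. For one tree, Corollary 6(b) and Theorem 8 answer the question of Lebeda et al. (2026).

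**Corollary 10.** *If $L\le\Lambda$, and in particular if $\log^*h\le\ln(2/\delta)$, the optimal error for one tree is $\Theta(L\Lambda/\varepsilon)$. This holds whether accuracy is required with probability $1/2$ or with probability one.*

The condition permits every height up to a tower of $\lfloor\Lambda\rfloor$ twos.

## 5 Consequences for Random Forests and Interior Points

**Tree construction.** Lumberjack draws its unpruned trees independently of the data and retains an ancestor-closed set of heavy nodes. Algorithm 1 can replace its heavy hitter detector. The leaf mechanisms and the division of the privacy budget are unaffected. With $\tau=\alpha$, no empty node is marked for splitting, and every node with at least $2\alpha$ records is.

**Interior points.** Applying Lemma 7 to Corollary 6(b) gives the following.

**Corollary 11.** *There is an $(\varepsilon,\delta)$-DP algorithm for the interior point problem over $[h]$ that succeeds with probability one and has sample complexity $O(L(\Lambda+L)/\varepsilon)$.*

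**Larger values of $\delta$.** When $L$ is much larger than $\Lambda$, Corollary 6(b) is quadratic in $L$. In that range we can use another interior point algorithm in Phase II. The following is proved in Appendix A.

**Proposition 12.** *Suppose an algorithm on multisets of size $w$ over $[h]$ is $(\varepsilon,\delta)$-DP under replacement of one element and always returns an interior point. Then heavy hitters in one tree of height $h$ can be found under $(2\varepsilon,2\delta)$-DP with error $O(w+\Lambda/\varepsilon)$, with probability one.*

Cohen et al. (2023) give an $(\varepsilon,\delta)$-DP interior point algorithm with failure probability $\delta$ and

$$w=O\big(\varepsilon^{-1}\log^*h\cdot\log^2((\log^*h)/\delta)\big).$$

Replacing an incorrect output by the minimum of the input changes the output distribution by at most $\delta$ in total variation. The resulting algorithm is always correct and is $(\varepsilon,5\delta)$-DP. After rescaling $\varepsilon$ and $\delta$, Proposition 12 gives heavy hitter error of this same order $w$. The error on one tree is thus nearly linear in $\log^*h$ without any condition relating $h$ and $\delta$. None of our other results relies on their theorem.

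## 6 Conclusion

Treating branching nodes separately reduces private heavy hitter detection to interior point problems on disjoint data, and a sparse score solves each of them with one selection. This gives the optimal error for one deep tree when $\log^*h\le\ln(2/\delta)$.

Two theoretical gaps remain. We do not determine the exact error when $L$ is much larger than $\Lambda$, and our bounds for forests differ by a factor of up to $(\log^*h)^2$. Our results are also asymptotic. We have not optimized constants or run experiments, and we make no claim of better accuracy at the heights used in current implementations.

## Appendix A: Proofs Deferred from the Main Text

### Proof of Lemma 1

*The procedure.* Set

$$\eta=\frac{\varepsilon}{24\kappa_m},\qquad\gamma=\frac{\varepsilon}{24\Lambda},\qquad\zeta=\frac{\delta}{8m},\qquad g(z)=\eta+\min\{\gamma z_+,\ \eta z_+^2\}.$$

Let $z_0=-\ln N$ and $z_{d+1}=z_d+g(z_d)$. Let $t\ge3$ be the least integer with $z_{t-2}\ge\ln(1/\zeta)$. Among candidates of positive score, $\mathrm{Select}$ returns $y$ with probability proportional to $\exp(-z_{t-q(y)})$. This gives (a).

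*The size of $t$.* The function $g$ is nondecreasing and $2\gamma$-Lipschitz, so $g\le2g(z_d)$ on $[z_d,z_{d+1}]$. Each such interval contributes at least $1/2$ to the integral of $1/g$. For $z\ge0$,

$$\frac1{g(z)}\le\frac1{\eta(1+z^2)}+\frac1{\eta+\gamma z}.$$

Since $z_{t-3}<\ln(1/\zeta)$, it follows that

$$\frac{t-3}2\le\int_{-\ln N}^{\ln(1/\zeta)}\frac{dz}{g(z)}\le\frac{\ln N+\pi/2}{\eta}+\frac1\gamma\ln\Big(1+\frac\gamma\eta\ln\frac1\zeta\Big).$$

Here $(\gamma/\eta)\ln(1/\zeta)=\kappa_m(\Lambda+\ln(4m))/\Lambda\le m(1+\ln(4m))$. This proves the bound on $t$.

*One call.* Let $q,q'$ be admissible with $\|q-q'\|_\infty\le1$. Let $P,Q$ be their output distributions and $Z,Z'$ their normalizing constants. Draw $Y\sim P$. A candidate of score $t$ has weight $N$, so $Z\ge N$. At most $N$ candidates have positive weight, and hence

$$\Pr[z_{t-q(Y)}\ge x]\le e^{-x}\qquad(x\ge0).\tag{3}$$

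Call $y$ *good* if $q(y)\ge2$. By (3), $Y$ is good except with probability at most $\zeta$.

A good $y$ has $q'(y)\ge1$. Put $\xi(y)=z_{t-q'(y)}-z_{t-q(y)}$ for good $y$, and $\xi(y)=0$ otherwise. For good $y$ we then have $P(y)/Q(y)=e^{\xi(y)}Z'/Z$.

Since $g$ is nondecreasing, $|\xi(y)|\le g(z_{t-q(y)})$. Write $\xi=\xi(Y)$. By (3), $|\xi|$ is stochastically dominated by $g(U)$, where $U$ is exponential with mean one. In particular $\mathbb E|\xi|\le\eta+\gamma\le1/12$, so $\mathbb Ee^{-\xi}\ge1/2$.

A candidate that is not good has $q'(y)\le2$, and so has weight at most $\zeta$ under $q'$. At most $N$ such candidates have positive weight. Therefore

$$Z'/Z\le\mathbb Ee^{-\xi}+\zeta\le e^{2\zeta}\,\mathbb Ee^{-\xi}.$$

Let $\lambda=2\Lambda/\varepsilon\ge1$ and $\rho=\Lambda/m$. Then $2\lambda\zeta\le\rho/2$. Jensen's inequality and the inequality of arithmetic and geometric means give

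$$\mathbb E\Big[\Big(\frac{P(Y)}{Q(Y)}\Big)^\lambda;\ Y\text{ good}\Big]\le e^{\rho/2}\,\mathbb Ee^{\lambda\xi}\,\mathbb Ee^{-\lambda\xi}\le e^{\rho/2}\big(\mathbb E\cosh(\lambda g(U))\big)^2.\tag{4}$$

We have $\lambda\gamma=1/12$ and $\lambda\eta=\max\{\rho,\sqrt\rho\}/12$. If $\rho\ge1$, then

$$\mathbb E\cosh(\lambda g(U))\le e^{\rho/12}\,\mathbb Ee^{U/12}=\tfrac{12}{11}e^{\rho/12}\le e^{\rho/4}.$$

If $\rho<1$, then $\lambda g(U)\le\sqrt\rho\,(1+U^2)/12$ and $\lambda g(U)\le(1+U)/12$. Using $\cosh x\le1+x^2e^x/2$ for $x\ge0$, and $\mathbb E[U^ie^{U/12}]=i!\,(12/11)^{i+1}$, we get

$$\mathbb E\cosh(\lambda g(U))\le1+\frac{\rho\,e^{1/12}}{288}\,\mathbb E\big[(1+U^2)^2e^{U/12}\big]\le1+\frac{29\,e^{1/12}(12/11)^5}{288}\,\rho\le e^{\rho/4}.$$

In both cases (4) is at most $e^\rho$.

*All calls.* Run the algorithm on $D$. Call the transcript good if every call with $q_D\ne q_{D'}$ has a good answer. It fails to be good with probability at most $m\zeta\le\delta/8$.

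Assign the factor $1$ to each call with equal scores. To every other call, assign $e^{-\rho}(P(Y)/Q(Y))^\lambda$ if its answer is good and $0$ if not. Each factor has conditional expectation at most one given the past, so their product has expectation at most one. Let $\mathcal R$ be the ratio of the transcript's probabilities under $D$ and $D'$. Since at most $m$ calls differ,

$$\mathbb E[\mathcal R^\lambda;\ \text{good}]\le e^{m\rho}=e^\Lambda.$$

By Markov's inequality, the transcript is good and has $\mathcal R>e^\varepsilon$ with probability at most $e^{\Lambda-\lambda\varepsilon}=\delta/2$. Thus $\mathcal R\le e^\varepsilon$ except with probability at most $\delta$, which proves (b). ∎

### Proof of Lemma 2

(a) The nodes of count greater than $s$ are closed under ancestors. If two of them were incomparable, their lowest common ancestor would have $b(v)>s$.

(b) By (1), the number of elements of $\Pi_s$ that are at least $\ell$ equals $(M_\ell-s)_+$. Let $v_0,\dots,v_p$ be the path of nodes with count greater than $s$ under $D'$. If there is no such node, both profiles are empty.

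For $\ell>p$, the quantity $(M_\ell-s)_+$ vanishes under both datasets. For $\ell\le p$, under both datasets, $v_\ell$ has count at least $s$ and every other node at that depth has count at most $s$. Hence $(M_\ell-s)_+=c(v_\ell)-s$.

This quantity increases by one when the new element lies below $v_\ell$, and is otherwise unchanged. The depths at which it increases form an initial segment. If the segment is empty, the profiles are equal. If it is $\{0,\dots,e\}$, they differ by the insertion of $e$.

(c) Apply (b) to the common multiset and each of $D,D'$. ∎

### Proof of Lemma 3

Set $S_0^H\equiv t$. For $j\ge1$, identify $[H]$ with the leftmost $H$ leaves of a complete binary tree of depth $\lceil\log_2H\rceil$. Its depths form the set $[H']$, where $H'=\lceil\log_2H\rceil+1$.

The *landmarks* of an internal node are its first leaf, its last leaf, and the last leaf of its left child. We call the third one the middle landmark. A leaf is its own only landmark.

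Compute $c$, $b$ and $B$ from $E$ on this tree, and let $F=\Pi_{4t}(E)$. Define

$$\sigma(v)=\Big\langle\max\Big\{b(v)-t,\ \min\big\{3t-B,\ \ c(v)-3t,\ \ S_{j-1}^{H'}(F,\operatorname{depth}v)\big\}\Big\}\Big\rangle,$$

$$S_j^H(E,y)=\max\{\sigma(v):y\text{ is a landmark of }v\}.$$

We use induction on $j$. All three properties are immediate for $j=0$.

(a) Suppose first that $B(E),B(E')\le4t$. The two profiles are close by Lemma 2(c). By induction, every term in $\sigma(v)$ changes by at most one.

Otherwise $B(E),B(E')\ge4t$. The inner minimum is then negative under both multisets, so $\sigma(v)=\langle b(v)-t\rangle$ under both. Again $\sigma(v)$ changes by at most one. Taking a maximum over a fixed set of nodes preserves the bound.

(b) Let $H_j$ be the result of applying $H\mapsto H'$ a total of $j$ times. We show that at most $3^j(H_j+2K)-2K$ points have positive score. This is true for $j=0$.

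The nodes of count greater than $t$ form a tree with at most $K$ leaves. Every node with $b(v)>t$ has two children in that tree, so there are at most $K$ such nodes.

The inner minimum is positive only if $B<3t$ and $c(v)>3t$. By Lemma 2(a), this allows at most one node per depth, and that depth must have positive score under $S_{j-1}^{H'}(F,\cdot)$. We have $|F|\le Kt$, and each node has at most three landmarks. The number of points with positive score is therefore at most

$$3\big(K+3^{j-1}(H_j+2K)-2K\big)\le3^j(H_j+2K)-2K.$$

Finally, if $H\le x+4$ with $x\ge1$, then $H'\le\log_2(3\max\{x,2\})+2\le\log x+4$. Hence $H_j\le\log^{(j)}H+4$.

(c) If $B\ge2t$, take a node with $b(v)\ge2t$. Then $\sigma(v)=t$. Both children are nonempty, so the middle landmark is an interior point.

Now suppose $B<2t$. Since $|F|=|E|-4t>4(j-1)t$, induction gives a depth $\ell$ with $S_{j-1}^{H'}(F,\ell)=t$ and $e_{|E|}\le\ell\le e_{4t+1}$. By (1), some node $v$ at depth $\ell$ has $c(v)>4t$, and $M_{\ell+1}<|E|$. This node has $\sigma(v)=t$, and one of its landmarks is interior:

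- If $c(v)<|E|$, some element lies to the left or right of the leaves below $v$. The first or last leaf of $v$, respectively, is interior.
- If $c(v)=|E|$ and $v$ is a leaf, then $v$ belongs to $E$.
- If $c(v)=|E|$ and $v$ is internal, both children are nonempty because $M_{\ell+1}<|E|$. The middle landmark is interior.

An interior landmark necessarily belongs to $[H]$. ∎

### Proof of Lemma 4

All counts below refer to $D$. The value $b(v)$ can change only if the new record passes through a child $u$ of $v$. Recall that $b(v)\ge i$, for $i\ge1$, exactly when two children have count at least $i$. An increase of $b(v)$ therefore requires $c(u)=b(v)$.

Suppose that two nodes satisfy the conditions of the lemma. Both lie on the path of the new record. Call the upper one $v$ and the lower one $v'$, and let $u$ be the child of $v$ on that path. Then

$$b(v)=c(u)\ge c(v')\ge2b(v')\ge2a\ge a+2t,$$

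a contradiction. ∎

### Proof of Proposition 12

Take $t$ from Lemma 1 with $N=m=2$, so that $t=O(\Lambda/\varepsilon)$. Set $\alpha=3t+w/2$, $a=\lfloor\tau-\alpha\rfloor+2t$ and $s=a+2t$. Run Phase I. Then, for each residual root $u$, call $\mathrm{Select}$ with

$$q(\top)=\langle c(u)-s-w\rangle,\qquad q(\bot)=\langle s+w+2t-c(u)\rangle.$$

By Lemmas 1 and 4, this first stage is $(\varepsilon,\delta)$-DP.

For each root $u$ with answer $\top$, run the interior point algorithm on $E_u=\{e_{s+1},\dots,e_{s+w}\}$ to obtain a depth $\ell$. By (1) and Lemma 2(a), exactly one node at depth $\ell$ of the subtree has count greater than $s$. Mark its ancestors.

Fix neighbors $D,D'$ and a first-stage transcript possible under $D$. Under both datasets, every subtree with answer $\top$ has $B\le s$ and $c(u)\ge s+w$. Only one subtree is affected by the differing record, and by Lemma 2(b) its two multisets $E_u$ differ by at most one replacement.

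Under either dataset, the chosen node lies on the path of nodes whose count in the larger dataset exceeds $s$. The node is thus the same function of $\ell$ in both executions. The second stage therefore satisfies the $(\varepsilon,\delta)$ inequality given this transcript, and basic composition gives $(2\varepsilon,2\delta)$-DP.

Every marked node has count greater than $a>\tau-\alpha$. In a subtree with answer $\bot$, all counts are below $s+w+2t\le\tau+\alpha$. In a subtree with answer $\top$, we have $M_{\ell+1}<s+w$, so every node of count at least $s+w$ is an ancestor of the chosen node. ∎

## Appendix B: Proofs of the Lower Bounds

Throughout, $\delta_0$ is sufficiently small and $C$ is sufficiently large. Put

$$\Lambda_0=\ln(1/\delta),\qquad G=\Big\lfloor\frac{\Lambda_0}{4\varepsilon}\Big\rfloor,\qquad J=\Big\lceil\frac{2\alpha+1}{G}\Big\rceil.$$

Then $G\ge4$ and $G=\Theta(\Lambda/\varepsilon)$. If $J\ge2$, we have $2\alpha+1>JG/2$, so $\alpha=\Omega(J\Lambda/\varepsilon)$. It therefore suffices to prove $J\ge2$ and to bound $J$ from below.

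If $D$ is $D'$ with $G$ records added, group privacy and $\delta\le\varepsilon^2$ give, for any $(\varepsilon,\delta)$-DP algorithm $\mathcal A$,

$$\Pr[\mathcal A(D)\in S]\le e^{G\varepsilon}\Big(\Pr[\mathcal A(D')\in S]+\frac\delta\varepsilon\Big)\le\delta^{-1/4}\Pr[\mathcal A(D')\in S]+\delta^{1/4}.\tag{5}$$

This inequality can be averaged over a random choice of $(D,D',S)$.

### Proof of Theorem 9

We show that $J\ge2$ and $J=\Omega(\sqrt{k/\Lambda}+\log(2k))$. Both are clear if $J>k$, so assume $J\le k$. Let $R=\max\{4k^2,\lceil1/\delta\rceil\}$, and fix $V=(J+1)R$ leaves in each tree. A *level vector* $x$ assigns each of these leaves a level in $\{0,\dots,J\}$, with the same total in every tree.

*Step 1: a symmetric mechanism on level vectors.* Write $\lfloor\tau-\alpha\rfloor=AG+A_0$ with $0\le A_0<G$. Build a random dataset $D(x)$ as follows.

1. Independently in each tree, form a uniformly shuffled list in which each fixed leaf $y$ occurs $A+x(y)$ times.
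2. Read the $k$ lists position by position to obtain $k$-tuples, and take $G$ copies of each tuple.
3. Add a fixed dataset that contributes $A_0$ to the count of each fixed leaf.

The leaf $y$ now has count $\lfloor\tau-\alpha\rfloor+Gx(y)$.

Define $\widetilde{\mathcal M}(x)$ by permuting the fixed leaves uniformly and independently within each tree, running $\mathcal M$ on the dataset built from the permuted vector, and undoing the permutations. Its output labels each fixed leaf $1$ if marked and $0$ otherwise. Permuting the input within trees permutes the output distribution in the same way. With probability at least $1/2$ the output is *correct*, meaning that all leaves of level $0$ have label $0$ and all leaves of level $J$ have label $1$.

Let $x'$ be obtained from $x$ by lowering the level of one leaf $y_j$ in each tree $j$ by one. We claim that

$$\Pr[\widetilde{\mathcal M}(x)\in S]\le\delta^{-1/4}\Pr[\widetilde{\mathcal M}(x')\in S]+2\delta^{1/4}.\tag{6}$$

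It suffices to prove this for each fixed choice of the permutations. Let $D^+$ be $D(x')$ together with $G$ copies of $\mathbf y=(y_1,\dots,y_k)$. It has the same counts as $D(x)$. If $\mathcal M$ uses only counts, (6) follows from (5).

Otherwise, note that $D^+$ is distributed as $D(x)$ conditioned on the first tuple being $\mathbf y$. The positions are exchangeable, so its density with respect to $D(x)$ is $X/\mathbb EX$, where $X$ is the number of positions that hold $\mathbf y$. The indicators of distinct positions have nonpositive covariance, so $\operatorname{Var}X\le\mathbb EX$. The total variation distance between $D^+$ and $D(x)$ is thus at most $(\mathbb EX)^{-1/2}$. For $A\ge J$ we have $\mathbb EX\ge A/(2V)^k$. The distance is therefore at most $\delta^{1/4}$ once $\tau-\alpha$ is large enough, and (6) again follows from (5).

*Step 2: a test.* Divide the fixed leaves of each tree into groups $0,\dots,J$ of size $R$, and let $x$ give level $i$ to group $i$. Independently in each tree $j$, choose $i_j$ uniformly from $\{1,\dots,J\}$ and a leaf $y_j$ uniformly from group $i_j$. Lower these leaves by one to obtain $x'$.

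Given an output, let $o_j$ be the label of $y_j$, and let $n_{j,i}(o)$ count the leaves with label $o$ in group $i$ of tree $j$. Define

$$W_j=\frac{n_{j,i_j}(o_j)}{n_{j,i_j-1}(o_j)+1},\qquad W=\prod_{j=1}^kW_j.$$

Consider the input $x'$, and fix the chosen leaves. In tree $j$, the leaf $y_j$ and group $i_j-1$ form a set of $R+1$ leaves of equal level. Condition on all labels outside these sets, and on the number $\nu_j(o)$ of labels $o$ inside each set. By symmetry, the $o_j$ are then independent, with $\Pr[o_j=o]=\nu_j(o)/(R+1)$.

If $o_j=o$, the denominator of $W_j$ is $\nu_j(o)$. The numerator is one plus the number of other leaves of group $i_j$ with label $o$. The two possible numerators sum to $R+1$, so the conditional expectation of $W_j$ is at most one. Hence $\mathbb EW\le1$ and $\Pr[W\ge1/\delta]\le\delta$ on input $x'$. By (6),

$$\Pr[W\ge1/\delta]\le3\delta^{1/4}\quad\text{on input }x.\tag{7}$$

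*Step 3: the test succeeds too often if $J$ is small.* On input $x$, the output is independent of the chosen leaves. Fix a correct output and put $p_{j,i}=n_{j,i}/R$, so that $p_{j,0}(1)=0$ and $p_{j,J}(1)=1$. The pairs $(i_j,o_j)$ are independent across trees. The pair equals $(i,o)$ with probability $p_{j,i}(o)/J$, and in that case

$$W_j=\frac{p_{j,i}(o)}{p_{j,i-1}(o)+1/R}.$$

We show that $\Pr[W\ge1/\delta]\ge\delta^{1/8}/2$ in each of three cases.

*Case 1: $J=1$.* Here $W=R^k\ge1/\delta$ always.

*Case 2: $J^2\le k/(2\Lambda_0)$.* Distributions $p,p'$ on $\{0,1\}$ satisfy

$$\sum_o\sqrt{p(o)p'(o)}\le1-\tfrac12\big(p(1)-p'(1)\big)^2.$$

The increments $p_{j,i}(1)-p_{j,i-1}(1)$ sum to one, so their squares sum to at least $1/J$. Thus

$$\mathbb EW_j^{-1/2}\le1-\frac1{2J^2}+\frac2{\sqrt R},\qquad\mathbb EW^{-1/2}\le e^{1-k/(2J^2)}\le e\delta.$$

Markov's inequality gives $\Pr[W<1/\delta]\le e\sqrt\delta\le1/2$.

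*Case 3: $J\cdot32^J\le\min\{k,\Lambda_0\}$.* Let $\theta_i=32^{-i}\Lambda_0$. In each tree there is an $i\in\{1,\dots,J\}$ with

$$p_{j,i}(1)\ge e^{-\theta_i}\qquad\text{and}\qquad p_{j,i-1}(1)<e^{-\theta_{i-1}}.$$

Some $i$ works for at least $k/J\ge32^J$ trees. Choose $d=32^i/16$ of them. Then $d\theta_i=\Lambda_0/16$, $d\theta_{i-1}=2\Lambda_0$ and $dJ\le\Lambda_0/16$.

With probability at least $(e^{-\theta_i}/J)^d\ge\delta^{1/8}$, all $d$ trees have $(i_j,o_j)=(i,1)$. Since $1/R\le e^{-\theta_{i-1}}$, their factors then have product at least

$$\big(e^{\theta_{i-1}-\theta_i}/2\big)^d\ge\delta^{-15/8}.$$

Every other tree has $\mathbb EW_j^{-1}\le1+2/R$, and $(1+2/R)^k\le2$. Independently of the $d$ chosen trees, the remaining factors therefore have product at least $1/4$ with probability at least $1/2$. When both events occur, $W\ge\delta^{-15/8}/4\ge1/\delta$.

The output is correct with probability at least $1/2$, so each case gives $\Pr[W\ge1/\delta]\ge\delta^{1/8}/4$ overall. This contradicts (7) for small $\delta$. Consequently

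$$J\ge2,\qquad J>\sqrt{k/(2\Lambda_0)},\qquad64^J>\min\{k,\Lambda_0\}.$$

Since $\log(2k)=O\big(\log\min\{k,\Lambda_0\}+\sqrt{k/\Lambda_0}\big)$, the theorem follows. ∎

### Proof of Theorem 8

With one tree, the leaf counts determine the dataset, so the preceding proof gives $J\ge2$.

Let $d=\lceil1/\delta\rceil$, $X_1=d$ and $X_{j+1}=d^{X_j}$. Following Bun et al. (2015), we prove the following claim by induction on $j$.

> Every $(\varepsilon,\delta)$-DP algorithm over $[X_j]$ has an input of size $jG$ on which it finds an interior point with probability at most $2j\delta^{1/4}$.

For $j=1$, use $G$ copies of a uniform $z\in[d]$. On the empty input, the output equals $z$ with probability at most $\delta$. By (5), the average success probability on the $G$ copies is at most $2\delta^{1/4}$.

For the inductive step, suppose that $\mathcal A$ over $[X_{j+1}]$ succeeds with probability greater than $2(j+1)\delta^{1/4}$ on every input of size $(j+1)G$. View its domain as the strings of length $X_j$ over $[d]$, in lexicographic order. Given a multiset $E$ over $[X_j]$, proceed as follows.

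1. Draw a uniform string $z$.
2. Replace each $e\in E$ by the first $e$ digits of $z$ followed by zeros, and add $G$ copies of $z$.
3. Run $\mathcal A$. Return the length of the longest common prefix of its output and $z$, capped at $X_j-1$.

For every fixed $z$, the transformation preserves neighbors, so this algorithm is $(\varepsilon,\delta)$-DP.

Let $|E|=jG$. All constructed strings share their first $\min E$ digits with $z$, and so does every interior point of them. When $\mathcal A$ succeeds, the returned value is therefore at least $\min E$.

The returned value exceeds $\max E$ only if the output of $\mathcal A$ agrees with $z$ in digit number $\max E+1$. Without the $G$ copies of $z$, the input is independent of that digit, so agreement has probability at most $\delta$. With the copies, it has probability at most $2\delta^{1/4}$ by (5). The new algorithm thus succeeds with probability greater than $2j\delta^{1/4}$ on every input of size $jG$. This contradicts the induction hypothesis and proves the claim.

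Since $JG\ge2\alpha+1$, Lemma 7 gives an interior point algorithm over $[h]$ with success probability at least $1/2$ on inputs of size $JG$. By the claim, either $J\ge\delta^{-1/4}/4$ or $h<X_J$.

In the second case, put $Y_j=2X_j\log_2d$. Then $X_j\le Y_j$ and $Y_{j+1}\le2^{Y_j}$, so

$$\log^{(J+1)}h\le\log^{(2)}Y_1\le\Lambda$$

for small $\delta$. Hence $L\le J+1$. In both cases $J=\Omega(\min\{L,\delta^{-1/4}\})$. ∎

## Appendix C: Implementation Details

We count real arithmetic, exponentiation and drawing a uniform random number as unit-cost operations. As in Lebeda et al. (2026), we assume that the path of a record can be followed in time $O(h)$. The weights $e^{-z_d}$ are computed once, in time $O(t)$. A call to $\mathrm{Select}$ then takes time linear in the number of candidates listed.

**Empty nodes.** Each tree has at most $nh$ nonempty nodes, and only these are stored. An empty node always receives $\bot$ in Phase I and has score zero in Phase II. An empty residual subtree always returns $\bot$. Skipping empty nodes therefore leaves the output distribution unchanged.

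**Phase I.** One traversal computes all values $b(v)$. When marking ancestors, we stop at the first node that is already marked. The total time is $O(nh)$ per tree.

**Phase II.** There are at most $n$ nonempty residual subtrees, and they are disjoint. All their arrays $(M_\ell)$ can be computed in total time $O(nh)$. The number of elements of $E_u$ that are at least $\ell$ is $\min\{w,(M_\ell-s)_+\}$, which gives the histogram of $E_u$ in time $O(h)$.

Given a histogram over $[H]$, one level of the recursion in Lemma 3 takes time $O(H)$ and makes one recursive call. For $r\le\log^*h$, the whole table $S_{r-1}^h(E_u,\cdot)$ therefore takes time

$$O\Big(\sum_{j<r}\big(\log^{(j)}h+4\big)\Big)=O(h).$$

Each nonempty node is then scored in constant time. Summing over residual subtrees and over the $k$ trees gives time and space $O(knh)$.
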